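# When does momentum help? A sharp threshold for smooth functions with sector-bounded gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function with sector-bounded gradient has two lower constants: the lower edge $m$ of the sector, and a smaller, possibly negative, bound $m_0$ on its curvature. We ask when an algorithm can profit from knowing both. With $L$ the common upper constant, we prove that the gradient method is exactly minimax optimal among all deterministic first order methods, for every number of steps, if and only if $m-m_0\ge (L-m)^2/(2(L+m))$. Below this threshold the heavy ball method is faster in the worst case. In that range we also give an explicit momentum method whose complexity is optimal up to an absolute constant.

## I. Introduction

Let $f:\mathbf R^n\to\mathbf R$ be continuously differentiable. Polyak's heavy ball method [2] seeks a minimizer of $f$ by iterating

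$$x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1}).\tag{1}$$

Its parameters can be tuned on sector bounds, which compare each point with the minimizer, or on curvature bounds, which compare arbitrary pairs of points. We study functions for which both are known.

**Assumption 1.** The constants satisfy $m_0<m$ and $0<m<L$. There is a point $x^*$ such that, for all $x,y$,

$$\langle \nabla f(x)-m(x-x^*),\,L(x-x^*)-\nabla f(x)\rangle\ge0,\tag{2}$$

$$m_0\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2.\tag{3}$$

We write $\mathcal G$ for the class of such functions, in all dimensions.

Ugrinovskii, Petersen and Shames [1] used the circle criterion to tune (1) under (2) alone; see [4] for an extension. They noticed that the function on which (1) cycles in [3] has $(m_0,m,L)=(1,13,25)$, and that the cycle disappears when the method is tuned on $m$ instead of $m_0$. Their example sets the two constants against each other. We ask what can be gained by using them together. *Given the sector, how good must the curvature bound be before some method has a better worst-case guarantee than the gradient method?*

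The two extreme cases are understood. When $m_0=m$, the best worst-case factor is $1-\sqrt{m/L}$. It is attained by the triple momentum method (TMM) [5], and the lower bound is due to Drori and Taylor [6]. When (3) is dropped, the best factor is that of the gradient method; see [7].

The closest lower bound to ours is that of Guille-Escuret et al. [8], who proved exact optimality of the gradient method under one-point conditions similar to (2). Their hard functions are built from arbitrarily narrow bumps, so they obey no fixed bound of the form (3). For smooth functions satisfying the Polyak–Łojasiewicz inequality, acceleration was ruled out in [9], up to a constant in the complexity. In the other direction, momentum accelerates on smooth convex functions with quadratic growth [10], [11], and under certain non-convex hypotheses [12], [13]. These results do not locate the point at which momentum starts to help.

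We locate it exactly. Put

$$\kappa=\frac Lm,\qquad q=\frac{L-m}{L+m},\qquad \delta=\frac{m-m_0}{L-m}.$$

If $\delta\ge q/2$, no deterministic first order method improves on the guarantee $q^N$ of $N$ gradient steps, even by a constant factor. If $\delta<q/2$, the heavy ball method has a worst-case factor below $q$. In the second case we also show that the optimal factor is $1-\Theta((\kappa+\delta\kappa^2)^{-1/2})$.

## II. Background

Condition (2) can be written as

$$\big\|\nabla f(x)-\tfrac{L+m}2(x-x^*)\big\|\le\tfrac{L-m}2\|x-x^*\|.$$

Hence $x^*$ is the unique minimizer, $\|\nabla f(x)\|\le L\|x-x^*\|$, and a gradient step of size $2/(L+m)$ multiplies $\|x-x^*\|$ by at most $q$. We use the abbreviations

$$K=1+\delta,\qquad B=\frac{\delta}{K}=1-\frac1K,\qquad b=\frac L{L-m}=\frac{1+q}{2q}.$$

### A. The minimax convergence factor

**Definition 1.** A *deterministic first order method* computes $x_{t+1}$ as an arbitrary function of $(x_j,f(x_j),\nabla f(x_j))_{j\le t}$. The *minimax error* and the *minimax factor* of $\mathcal G$ are

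$$E_N=\inf_{\text{methods}}\ \sup_{f\in\mathcal G,\ x_0\ne x^*}\frac{\|x_N-x^*\|}{\|x_0-x^*\|},\qquad \rho_*=\lim_{N\to\infty}E_N^{1/N}.$$

The limit exists because restarting gives $E_{N+M}\le E_NE_M$. The gradient method gives $E_N\le q^N$.

**Remark 1.** The $R$-factors in [1], [4] are obtained by fixing a twice differentiable $f$ and letting $t\to\infty$. The quantity $\rho_*$ describes bounds $C\rho^t$ in which $C$ does not depend on $f$.

### B. A loop transformation

Given $f$, define

$$\psi(\xi)=\frac{\frac L2\|\xi\|^2-f(x^*+\xi)+f(x^*)}{L-m}.\tag{4}$$

Then $\psi(0)=0$. By [14, Theorem 2.1.5], condition (3) holds if and only if $\psi$ is convex with $K$-Lipschitz gradient. Condition (2) becomes

$$\|\nabla\psi(\xi)\|^2\le\langle\nabla\psi(\xi),\xi\rangle.\tag{5}$$

We call a function $\psi$ with these properties *admissible*. To each point $\xi$ we attach the triple

$$v=\nabla\psi(\xi),\qquad z=\xi-\frac vK,\qquad F=\langle v,\xi\rangle-\frac{\|v\|^2}{2K}-\psi(\xi).\tag{6}$$

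**Lemma 1.** Any triples of an admissible function satisfy

$$F_i\ge F_j+\langle z_j,v_i-v_j\rangle,\tag{7}$$

$$\tfrac B2\|v_j\|^2\le F_j\le\langle z_j,v_j\rangle,\qquad B\|v_j\|^2\le\langle z_j,v_j\rangle.\tag{8}$$

*Proof:* Inequality (7) is a rearrangement of the standard inequality [14, Theorem 2.1.5]

$$\psi(\xi_j)\ge\psi(\xi_i)+\langle v_i,\xi_j-\xi_i\rangle+\tfrac1{2K}\|v_i-v_j\|^2.$$

The triple of $\xi_i=0$ is zero, so $F_j\le\langle z_j,v_j\rangle$. The last inequality in (8) is (5). Finally, (5) gives $\|\nabla\psi(\xi)\|\le\|\xi\|$, so

$$\tfrac12\|v_j\|^2\ge\psi(v_j)\ge\psi(\xi_j)+\langle v_j,v_j-\xi_j\rangle.$$

This is the first inequality in (8). □

The next lemma is a partial converse. The formula in its proof is a standard device of smooth convex interpolation [15], [6]. What we add is condition (9), which forces the sector condition on the whole space.

**Lemma 2.** Suppose finitely many triples $(v_i,z_i,F_i)$ satisfy (7) for all $i,j$, and

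$$B\|v_i\|^2\le F_i\le\langle z_i,v_i\rangle\quad\text{for all } i.\tag{9}$$

Then they are the triples of an admissible function at the points $\xi_i=z_i+v_i/K$.

*Proof:* Write $v_\lambda=\sum_i\lambda_iv_i$ and define

$$\psi(\xi)=\max\Big\{\langle v_\lambda,\xi\rangle-\frac{\|v_\lambda\|^2}{2K}-\sum_i\lambda_iF_i\ :\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\}.$$

This is the conjugate of a closed $1/K$-strongly convex function. It is therefore convex with $K$-Lipschitz gradient, and $\nabla\psi(\xi)=v_\lambda$ for any maximizer $\lambda$. Also $\psi(0)=0$, since $F_i\ge0$.

Scaling a maximizer down cannot increase the objective. Hence

$$\langle v_\lambda,\xi\rangle-\frac{\|v_\lambda\|^2}K\ge\sum_i\lambda_iF_i\ge B\sum_i\lambda_i\|v_i\|^2\ge B\|v_\lambda\|^2,$$

which is (5).

For $\xi=\xi_j$, the partial derivatives of the objective at the $j$th unit vector are $\langle v_i,z_j\rangle-F_i$. By (7) and (9), the $j$th is the largest and is nonnegative. The objective is concave, so this vector is a maximizer. Thus (6) returns $(v_j,z_j,F_j)$. □

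## III. Global convergence analysis

Throughout this section $\xi_t=x_t-x^*$, and $(v_t,z_t,F_t)$ is the triple of $\xi_t$.

### A. A momentum method tuned on both constants

Consider the iteration

$$y_t=x_t-\tfrac1L\nabla f(x_t),\qquad x_{t+1}=y_t+\rho(y_t-x_t)+\nu(y_t-y_{t-1}),\tag{10}$$

with $y_{-1}=x_0$. This form is due to Kim and Fessler [16]. Our analysis combines a sector constraint with a weighted off-by-one constraint, as in [3], [17], but the two constraints now carry different constants.

**Theorem 1.** Let $0<\rho<1$ and $0<\eta\le\rho^2$ satisfy

$$\frac{2(1+\delta)}{1+q}\,(q-\rho)=\eta(1-\rho)\Big(1-\frac{2\delta}{\rho-\eta}\Big),\tag{11}$$

and let $\nu=\rho\eta L/(L-m_0)$. Then there is a constant $C$, independent of $f$ and $n$, such that the iterates (10) satisfy $\|x_t-x^*\|\le C\rho^t\|x_0-x^*\|$ for all $f\in\mathcal G$.

If $\delta<q/2$, then (11) has a solution with

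$$2\delta<\rho<q,\qquad \eta=\min\{\rho^2,\ \rho-\sqrt{2\delta\rho}\}.\tag{12}$$

**Remark 2.** As $\eta\to0$ and $\rho\to q$, the method becomes the gradient method tuned on $(m,L)$. For $m_0>0$ and $\eta=\rho^2$, equation (11) gives $\rho=1-\sqrt{m_0/L}$, and the method is TMM tuned on $(m_0,L)$. The family therefore joins a sector tuning to a curvature tuning. ■

*Proof of Theorem 1:* Put

$$\theta=\frac\eta{\rho^2},\qquad\omega=B\,\frac{\rho^2-\eta}{\rho^2-\eta^2},\qquad\gamma=\omega+\frac1K,$$

$$P_t=v_t-\eta v_{t-1},\qquad Q_t=z_t-\omega(v_t+\eta v_{t-1}),\qquad S_t=\theta\big(F_t-\omega\eta\|v_t\|^2\big).$$

We have $0\le\omega\le B$ and $\omega\eta\le B\eta/(\rho+\eta)<B/2$. By (8), $S_t$ is at least a fixed positive multiple of $\|v_t\|^2$.

Since $\eta\le\theta\le1$, Lemma 1 gives

$$\begin{aligned}\langle z_t,P_t\rangle&=\eta\langle z_t,v_t-v_{t-1}\rangle+(\theta-\eta)\langle z_t,v_t\rangle+(1-\theta)\langle z_t,v_t\rangle\\&\ge\theta(F_t-\rho^2F_{t-1})+(1-\theta)B\|v_t\|^2.\end{aligned}$$

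Subtracting $\omega(\|v_t\|^2-\eta^2\|v_{t-1}\|^2)$ and using $(1-\theta)B=\omega(1-\eta\theta)$, we obtain

$$\langle Q_t,P_t\rangle\ge S_t-\rho^2S_{t-1}.\tag{13}$$

Define

$$\zeta_t=\gamma P_t+Q_t=\xi_t-\eta(\gamma+\omega)v_{t-1},\qquad V_t=\|\zeta_t\|^2+4\gamma\rho^2S_{t-1}.$$

As $\|\gamma P_t-Q_t\|^2=\|\zeta_t\|^2-4\gamma\langle Q_t,P_t\rangle$, inequality (13) yields

$$\|\rho(\gamma P_t-Q_t)\|^2+4\gamma\rho^2S_t\le\rho^2V_t.\tag{14}$$

So far the sequence $x_t$ has been arbitrary.

Now $y_t-x^*=v_t/b$ and $\nu=\rho\eta b/K$. For $t\ge1$, iteration (10) therefore reads

$$\xi_{t+1}=-\rho\xi_t+\Big(\frac{1+\rho}b+\frac{\rho\eta}K\Big)v_t-\frac{\rho\eta}Kv_{t-1}.$$

The identities

$$\frac{1+\rho}b-2\rho=\frac{2(q-\rho)}{1+q},\qquad K\omega(\rho+\eta)=\delta\Big(\rho-\frac{\eta(1-\rho)}{\rho-\eta}\Big)$$

show that (11) holds exactly when the coefficient of $v_t$ equals $2\rho\gamma+\eta(\gamma+\omega)$. Since $\gamma P_t-Q_t=2\gamma v_t-\xi_t-\eta v_{t-1}/K$, iteration (10) is equivalent to

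$$\zeta_{t+1}=\rho(\gamma P_t-Q_t).\tag{15}$$

By (14), $V_{t+1}\le\rho^2V_t$. The lower bound on $S_{t-1}$ shows that $\|\xi_t\|^2$ is at most a fixed multiple of $V_t$. Also, $V_1$ is at most a fixed multiple of $\|\xi_0\|^2$, because $\|v_0\|\le\|\xi_0\|$ and $S_0\le F_0\le\|\xi_0\|^2$. This proves the convergence bound.

Finally, let $\eta$ depend on $\rho$ as in (12). At $\rho=2\delta$, the left side of (11) is positive and the right side is zero. At $\rho=q$, the left side is zero and the right side is positive, since $\eta>0$ and $\rho-\eta\ge\sqrt{2\delta q}>2\delta$. A solution lies between these points. □

### B. The heavy ball method

The heavy ball method cannot achieve an accelerated rate even when $m_0=m$ [19]. Nevertheless, it beats the gradient method throughout the range $\delta<q/2$.

**Theorem 2.** If $\delta<q/2$, there are $\alpha,\beta,C>0$ and $\bar\rho<q$ such that, for all $f\in\mathcal G$, the iterates (1) satisfy

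$$\|x_t-x^*\|\le C\bar\rho^{\,t}\max\{\|x_0-x^*\|,\|x_{-1}-x^*\|\}.$$

*Proof:* By the implicit function theorem, for small $\eta>0$ equation (11) has a solution

$$\rho=q-c_1\eta+O(\eta^2),\qquad c_1=\frac{(1-q^2)(1-2\delta/q)}{2K}>0.$$

Take $\nu=O(\eta)$ as in Theorem 1, and set

$$\alpha=\frac{1+\rho+\nu}L,\qquad\beta=\frac{\nu\rho}{1+\rho},\qquad\bar\rho=\frac{\rho+q}2.$$

For $t\ge1$, the heavy ball update differs from the update (10) by

$$\begin{aligned}\Delta_t&=-\frac\nu{1+\rho}\Big(x_t-x_{t-1}+\frac{1+\rho}L\nabla f(x_{t-1})\Big)\\&=\frac\nu{1+\rho}\Big(\frac\nu L\nabla f(x_{t-1})-\beta(x_{t-1}-x_{t-2})\Big).\end{aligned}$$

Thus (15) holds with $\Delta_t$ added to its right side. By (14), the triangle inequality and $\gamma+\omega\le2$,

$$\sqrt{V_{t+1}}\le\rho\sqrt{V_t}+2\nu^2\max\{\|\xi_{t-1}\|,\|\xi_{t-2}\|\},\qquad\|\xi_{t+1}\|\le\sqrt{V_{t+1}}+2\eta\|\xi_t\|.$$

Choose $\eta$ so small that $\eta\le\rho^2$, $4\eta\le\bar\rho$ and $\rho+4\nu^2/\bar\rho^2\le\bar\rho$. This is possible because $\bar\rho-\rho$ is of order $\eta$.

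Induction now preserves the bounds $\sqrt{V_t}\le M\bar\rho^{\,t}$ and $\|\xi_t\|\le2M\bar\rho^{\,t}$. They hold for $V_1$ and for $\xi_{-1},\xi_0,\xi_1$ when $M$ is a suitable fixed multiple of $\max\{\|\xi_0\|,\|\xi_{-1}\|\}$. □

## IV. Optimality of the gradient method and the minimax factor

We now show that the condition $\delta<q/2$ cannot be relaxed by any method.

**Theorem 3.** If

$$m-m_0\ge\frac{(L-m)^2}{2(L+m)},\tag{16}$$

that is, if $\delta\ge q/2$, then $E_N=q^N$ for every $N$. The lower bound holds already in dimension $2N+1$. If (16) fails, then $\rho_*<q$.

**Remark 3.** For $m_0=-L$, condition (3) says that $\nabla f$ is $L$-Lipschitz, and (16) always holds. So adding this Lipschitz condition to the sector condition leaves the minimax error unchanged. For smooth convex functions ($m_0=0$), the gradient method is minimax optimal if and only if $\kappa\le2+\sqrt5$. ■

**Example 1.** The constants $(1,13,25)$ discussed in [1] give $\delta=1$ and $q=6/19$. On this class the gradient method with step $1/19$ is exactly optimal. It remains so for every $m_0\le211/19\approx11.1$. Polyak's tuning on $(13,25)$ has local factor about $0.162$, but neither it nor any other method has a uniform factor below $6/19\approx0.316$.

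### A. A resisting oracle

We use a resisting oracle in the sense of [18], with a geometrically decaying minimizer as in [6], [8]. In [8] each answer can be chosen separately, whereas (3) couples all the answers. In [6] the function is fixed in advance up to rotation. Here each answer solves a convex problem built from the earlier answers and the current query.

Fix $\rho\in(0,1)$, an integer $N\ge1$, and a method started at $x_0=0\in\mathbf R^{2N+1}$. Once $x_k$ is known, $0\le k\le N$, choose a unit vector $e_k$ orthogonal to

$$H_k=\operatorname{span}\{x_0,\dots,x_k,e_0,\dots,e_{k-1}\}.$$

The minimizer will be $x^*=-w_0$, where

$$w_N=\frac{\rho^N}{\sqrt{1-\rho^2}}\,e_N,\qquad w_k=\rho^ke_k+w_{k+1}.$$

Then $\|w_k\|^2=\rho^{2k}/(1-\rho^2)$. Since $x_N\perp e_N$,

$$\|x_N-x^*\|\ge\|w_N\|=\rho^N\|x_0-x^*\|.\tag{17}$$

At step $k<N$ we have $\xi_k=x_k-x^*=\rho^k(s+e_k)+w_{k+1}$, with a known vector $s\in H_k$. Put $a=1-b/K$. We consider triples of the form

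$$v=\rho^k\hat v+b\,w_{k+1},\qquad z=\rho^k\hat z+a\,w_{k+1},\qquad F=\rho^{2k}\hat F+ab\|w_{k+1}\|^2,\tag{18}$$

where $\hat v,\hat z\in H_k\oplus\mathbf Re_k$. The $k$th triple will have this form with $\hat z+\hat v/K=s+e_k$, so that $z+v/K=\xi_k$.

Through (4) and (6), with $f(x^*)=0$, this triple determines the answer to the query $x_k$. The gradient $L\xi_k-(L-m)v$ does not involve $w_{k+1}$, and the function value involves only $\|w_{k+1}\|$. So the answer can be given before $e_{k+1},\dots,e_N$ are chosen.

Suppose the $N$ triples satisfy (7) and (9). Lemma 2 then provides $f\in\mathcal G$ that reproduces all the answers. The method generates the same points on $f$, and (17) gives $E_N\ge\rho^N$. It remains to preserve (7) and (9) at each step.

For $p\in H_k\oplus\mathbf Re_k$, let $c(p)=\langle p,e_k\rangle$, and let $r(p)$ be the norm of the component of $p$ in $H_k$. Every earlier triple can be rewritten in the form (18) for the current $k$, with

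$$c(\hat v_j)=b,\qquad c(\hat z_j)=a\qquad(j<k).\tag{19}$$

Hats always refer to the current step. Condition (7) keeps its form in the hatted variables. Since $Bb-a=b-1$, condition (9) becomes

$$G(\hat v)\le\hat F\le\langle\hat z,\hat v\rangle,\qquad G(p)=B\|p\|^2+T,\qquad T=\frac{b(b-1)\rho^2}{1-\rho^2}.\tag{20}$$

Assume the earlier triples satisfy (7) and (20), and put $\ell_j(p)=\hat F_j+\langle\hat z_j,p-\hat v_j\rangle$. Let

$$h(p)=\lambda\,r(p)+\Big(1-\frac\phi K\Big)c(p),\qquad\lambda\ge0,\quad\phi<\frac1{1+B}.\tag{21}$$

We call $h$ *compatible* if $h(\hat v_j)\le\hat F_j$ for all $j<k$. Define the convex function $\Psi=\max\{G,h,\ell_0,\dots,\ell_{k-1}\}$ and the candidate triple

$$\hat v=\arg\min_p\Big\{\Psi(p)+\frac{\|p\|^2}{2K}-\langle s+e_k,p\rangle\Big\},\qquad\hat z=s+e_k-\frac{\hat v}K,\qquad\hat F=\Psi(\hat v).\tag{22}$$

**Lemma 3.** Let $h$ be compatible. Then $c(\hat v)\ge\phi$. Moreover, either adding the candidate preserves (7) and (20), or

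$$G(\hat v)\ge h(\hat v),\qquad B\|\hat v\|^2<T,\qquad\phi<c(\hat v)<b.\tag{23}$$

*Proof:* We have $\hat z\in\partial\Psi(\hat v)$, $\Psi(\hat v_j)=\hat F_j$, $\Psi\ge\ell_j$ and $\Psi\ge G$. These facts give (7) in both directions between the candidate and each earlier triple, and they give $G(\hat v)\le\hat F$. Only $\hat F\le\langle\hat z,\hat v\rangle$ can fail.

Write $\hat z$ as a convex combination of subgradients of the pieces of $\Psi$ that are active at $\hat v$. Let $c=c(\hat v)$, so that $c(\hat z)=1-c/K$. Taking $e_k$-components and using (19), we see that zero is the corresponding convex combination of

$$(1+B)c-1,\qquad\frac{c-\phi}K,\qquad\frac{c-b}K.$$

These numbers belong to $G$, $h$ and the $\ell_j$, respectively. Since $\phi<1/(1+B)<b$, it follows that $c\ge\phi$. If $G$ has positive weight, then $\phi<c<b$.

A subgradient $g$ of $h$ at $\hat v$ satisfies $\langle g,\hat v\rangle=h(\hat v)$, by positive homogeneity. Also $\langle\hat z_j,\hat v\rangle\ge\ell_j(\hat v)$ by (20), and

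$$\langle\nabla G(\hat v),\hat v\rangle=G(\hat v)+B\|\hat v\|^2-T.$$

So $\langle\hat z,\hat v\rangle<\Psi(\hat v)$ is possible only if $G$ is active with positive weight and $B\|\hat v\|^2<T$. This gives (23). □

### B. The threshold

*Proof of Theorem 3:* The last statement follows from Theorem 1 or Theorem 2. The class $\mathcal G$ grows with $\delta$, so it suffices to prove $E_N\ge q^N$ when $\delta=q/2$.

Take $\rho=q$, which gives $T=1/4$. Put

$$R=\frac1{2q}=\frac{1-B}{4B},\qquad\bar\sigma=\frac1{1+B}-\frac12=\frac{2BR}{1+B}.$$

The two expressions for $R$ agree precisely because $\delta=q/2$. Note that $b=\frac12+R$.

For $0\le\sigma<\bar\sigma$, let $h_\sigma$ be the function (21) with $\lambda=(1+B)\sigma$ and $\phi=\frac12+\sigma$. In the coordinates $(r,c)$, the difference $G-h_\sigma$ is

$$D_\sigma(r,c)=B(r^2+c^2)+\tfrac14-(1+B)\sigma r-\big(\tfrac{1+B}2-(1-B)\sigma\big)c.$$

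As a function of $r$, this is a convex parabola with vertex at $R\sigma/\bar\sigma<R$. Direct expansion gives

$$D_\sigma\big(r,\tfrac12+r\big)=2B(r-\sigma)(r-R).\tag{24}$$

We use one of the functions $h_\sigma$ at every step. Suppose this has been done successfully before step $k$.

*Every $h_\sigma$ is compatible.* For $j<k$ we have $\langle v_j,e_{k-1}\rangle\ge q^{k-1}/2$. For $j=k-1$ this follows from Lemma 3, and for $j<k-1$ it follows from $b>1$. Hence $r(\hat v_j)\ge R$. By (24), $D_\sigma(R,b)=0$, and $D_\sigma(\cdot,b)$ increases on $[R,\infty)$. Therefore $h_\sigma(\hat v_j)\le G(\hat v_j)\le\hat F_j$.

*Some $h_\sigma$ preserves (7) and (20).* Let $(r_\sigma,c_\sigma)$ be the coordinates of the minimizer in (22). They are continuous in $\sigma$, because the objective is $1/K$-strongly convex and $h_\sigma-h_{\sigma'}$ has Lipschitz constant $O(|\sigma-\sigma'|)$.

Suppose that no $\sigma$ works. By Lemma 3, for all $\sigma\in[0,\bar\sigma)$,

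$$D_\sigma(r_\sigma,c_\sigma)\ge0,\qquad B(r_\sigma^2+c_\sigma^2)<\tfrac14,\qquad\sigma<c_\sigma-\tfrac12<R.\tag{25}$$

The last condition and (24) give

$$D_\sigma\big(c_\sigma-\tfrac12,\,c_\sigma\big)<0\le D_\sigma(r_\sigma,c_\sigma).\tag{26}$$

In particular, $r_\sigma\ne c_\sigma-\frac12$. The function $D_0$ increases in $r\ge0$, so $r_0>c_0-\frac12$. By continuity, $r_\sigma>c_\sigma-\frac12$ for all $\sigma$.

Together with (26), this places $r_\sigma$ to the right of the vertex, that is, $r_\sigma>R\sigma/\bar\sigma$. Also $c_\sigma>\frac12+\sigma$. Letting $\sigma\to\bar\sigma$ in the middle condition of (25), we get

$$\frac{(1-B)^2}{16B}=BR^2\le\frac14-\frac B{(1+B)^2}=\frac{(1-B)^2}{4(1+B)^2}.$$

This means $(1+B)^2\le4B$, which is false because $B<1$.

So some $\sigma$ works at each step, and $E_N\ge q^N$. □

**Remark 4.** All the numbers $F_i$ in this construction are positive, so the function $\psi$ of Lemma 2 vanishes near $0$. The hard function therefore equals $\frac L2\|x-x^*\|^2$ near $x^*$. Smoothness near the minimizer improves the $R$-factor, as in [1], but under (16) it does not improve the guarantee at any finite horizon. ■

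### C. The minimax factor below the threshold

**Theorem 4.** Let $\delta<q/2$ and $\hat\kappa=\kappa+\delta\kappa^2$. Then

$$\frac1{\sqrt{2\hat\kappa}}\le1-\rho_*\le\frac6{\sqrt{\hat\kappa}}.$$

The method (10), tuned by (11) and (12), achieves the left bound. As $\kappa\to\infty$ and $\delta\to0$, the constant $6$ can be replaced by $1+o(1)$.

*Proof:* Write $\mu=1/\kappa$ and $\epsilon=\sqrt{\mu+\delta}$. Then $1/b=1-\mu$ and $\sqrt{\hat\kappa}=\epsilon/\mu$.

Let $\rho,\eta$ satisfy (11) and (12). Put $u=1-\rho$ and $d=\rho-\eta=\max\{\rho u,\sqrt{2\delta\rho}\}$. Since $2(q-\rho)/(1+q)=u-(1+\rho)\mu$, equation (11) becomes

$$K(1+\rho)\mu=u\Big(u-\delta+d+\frac{2\delta\rho}d\Big).\tag{27}$$

We have

$$d+\frac{2\delta\rho}d\le\rho u+2\sqrt{2\delta\rho}\le\rho u+(1+\rho)\sqrt{2\delta}.$$

Hence $\mu\le u(u+\sqrt{2\delta})$, and

$$1-\rho_*\ge u\ge\frac{2\mu}{\sqrt{2\delta}+\sqrt{2\delta+4\mu}}\ge\frac\mu{\sqrt2\,\epsilon}.$$

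This is the left bound.

For the right bound, put $\tau=\epsilon/(1+\epsilon)$. We claim that

$$1-\rho_*^2\le\frac{2K\mu}\tau=\frac{2K(1+\epsilon)}{\sqrt{\hat\kappa}}.\tag{28}$$

We may assume $2K\mu<\tau$, since otherwise there is nothing to prove. Run the resisting oracle with $\rho^2=1-2K\mu/\tau$. At every step use (21) with $\lambda=0$ and $\phi=b(1-\tau)$. Thus $h=\chi c$, where $\chi=1-\phi/K$.

The requirement $(1+B)\phi<1$ is equivalent to $B(1-\tau)+\mu<\tau$. It holds because $\mu<\tau/2$ and

$$B(1-\tau)=\frac{B\tau}\epsilon\le\frac{\tau\sqrt\delta}{1+\delta}\le\frac\tau2.$$

In particular, $\chi>0$. Next, $\tau^2=(1-\tau)^2\epsilon^2\le(1-\tau)(\delta+K\mu)$, and so

$$\frac{K\chi\phi}{b^2}=(1-\tau)(\tau+\delta-K\mu)\ge\tau-2K\mu=\rho^2\tau.$$

Both $2T$ and $\rho^2b(\chi-a)$ equal $\rho^2b^2\tau/K$. Therefore

$$\chi\phi\ge2T=\rho^2b(\chi-a).\tag{29}$$

Suppose that all the values $\hat F_j$ are at least $\chi\phi$ after step $k-1$. By (18), passing to step $k$ replaces $\hat F_j$ by $\rho^{-2}\hat F_j+ab$. By (29), the new value is at least $\chi b=h(\hat v_j)$. So $h$ is compatible, and the earlier values still exceed $\chi\phi$.

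By Lemma 3, the candidate satisfies $\hat F\ge h(\hat v)\ge\chi\phi\ge2T$. The alternative (23) would give $h(\hat v)\le G(\hat v)<2T$, so it cannot occur. The induction continues, $E_N\ge\rho^N$ for all $N$, and (28) follows.

Finally, $K<3/2$ and $\epsilon^2<\mu+q/2<1$, which gives the constant $6$. In the stated limit $K$, $1+\epsilon$ and $\rho_*$ all tend to $1$. Dividing (28) by $1+\rho_*$ gives the last assertion. □

**Example 2.** For smooth convex functions, $m_0=0$ and $\delta=K\mu=1/(\kappa-1)$. Equation (27) becomes $2\delta=u(u+d+2\delta\rho/d)$. This forces $u^2<2\delta$, so $d=\sqrt{2\delta\rho}$ and $u\sim(2-\sqrt2)/\sqrt\kappa$. With Theorem 4 we obtain, as $\kappa\to\infty$,

$$2-\sqrt2-o(1)\le\sqrt\kappa\,(1-\rho_*)\le\frac1{\sqrt2}+o(1).$$

For $\kappa=100$, (27) and (28) give $0.915\le\rho_*\le0.940$. The gradient method has factor $0.980$, and the class with $m_0=m$ has minimax factor $0.9$.

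## V. Conclusions and Future Work

A curvature bound improves the worst-case guarantee on a sector exactly when $m-m_0<(L-m)^2/(2(L+m))$. Whenever any deterministic first order method has a better factor than the gradient method, so does the heavy ball method. Below the threshold, the fixed-parameter method (10) attains the optimal value of $1-\rho$ up to an absolute constant.

We have not determined $\rho_*$ exactly below the threshold. Our oracle adapts to each query, so the threshold for randomized methods is also left open. If the upper constant in (3) is larger than the one in (2), the lower bounds remain valid, and it would be interesting to find the threshold in that case.
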